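\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\def\bE{\mathbb E}
\def\bP{\mathbb P}
\def\bR{\mathbb R}
\def\cR{\mathcal R}
\def\cV{\mathcal V}
\def\eps{\varepsilon}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}

\begin{document}

\title{Exact minimax risk for matrices with row sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A matrix with sparse rows is observed in Gaussian noise, and the loss is the squared $l_p$-norm of the Euclidean errors of the rows. We determine the minimax risk up to a factor $1+o(1)$ for $0<p\le\infty$ and any number of rows. The result covers hard sparsity and, apart from one boundary regime, soft sparsity. We also obtain the non-asymptotic rate in all regimes. For large $p$ the risk is governed by large deviations of the error in one row, and we show exactly when this effect sets in.
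\end{abstract}

\section{Introduction}

Many high-dimensional problems require the recovery of a large collection of sparse vectors, which can be arranged as the rows of a matrix. Sometimes it is enough to be accurate on average over the rows, and sometimes every row must be recovered well. The mixed norms considered below interpolate between these two requirements.

The sparsity of a row is described by the ball
$$\mathbb B_q(s)=\Big\{v\in\bR^{n_2}:\ \sum_{j=1}^{n_2}|v_j|^q\le s\Big\},\qquad 0\le q<2 .$$
For $q=0$ (hard sparsity) we set $|x|^0=\mathbb I(x\neq0)$ and take $s\in\{1,\dots,n_2\}$. For $q>0$ (soft sparsity) $s$ is any positive number. Let $\mathcal A(q,s)$ be the class of $n_1\times n_2$ matrices with all rows in $\mathbb B_q(s)$. We observe
\begin{equation}\label{model}
Y=M+E,\qquad M\in\mathcal A(q,s),
\end{equation}
where the entries of $E$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and $\sigma$ is known. Put $\|A\|_{2,p}=(\sum_i\|A_{i\cdot}\|_2^p)^{1/p}$ for $0<p<\infty$, and $\|A\|_{2,\infty}=\max_i\|A_{i\cdot}\|_2$. We study
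$$\cR=\inf_{\hat M}\ \sup_{M\in\mathcal A(q,s)}\bE\|\hat M-M\|_{2,p}^2 .$$

The value of $\cR$ for $n_1=1$, denoted by $\cR_{vect}$, is well understood. Its exact asymptotics is found in \cite{DJHS,DJ,Zhang}, see also \cite{Johnstone}, and its non-asymptotic order in \cite{BM}. The matrix problem was posed by Klopp and Tsybakov \cite{KT}. For $q=0$ and $p<\infty$, their main theorem bounds $\cR$ from below by a multiple of $\sigma^2n_1^{2/p}s\log(en_2/s)$, and they prove an upper bound of the same order for $p\le2$. For $q>0$ they treat $p=2$. Related classes of matrices are studied under the Frobenius loss in \cite{AG,KLTZ,LZY}. For a single sparse vector, Ma, Verchand and Samworth \cite{MVS} show that the minimax $(1-e^{-t})$-quantile of the squared error has order $\sigma^2\{s\log(en_2/s)+t\}$. We are not aware of earlier exact constants for such extreme quantiles over sparse classes, or for $\cR$ with large $p$.

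Our main result (Theorem \ref{thm_exact}) is that, as $n_2\to\infty$,
\begin{equation}\label{main}
\cR\sim\max_{0\le t\le\log n_1}\ (n_1e^{-t})^{2/p}\,
\min\Big\{\sigma^2n_2\,\beta_q\Big(\frac{s}{\sigma^qn_2},\frac t{n_2}\Big),\ s^{2/q}\Big\}.
\end{equation}
Here $s^{2/q}=\infty$ for $q=0$, and $\beta_q$ is the value of a one-dimensional Bayes problem in which both the prior and the law of the noise are least favourable. The parameters $n_1$, $p$ and $s$ may vary with $n_2$. Informally, about $n_1e^{-t}$ rows carry a noise that has probability $e^{-t}$, and the minimum in \eqref{main} is the squared error that cannot be avoided in these rows. When $s/(\sigma^qn_2)\to0$ the formula becomes explicit. For example, for $q=0$ and $p=\infty$,
\begin{equation}\label{example}
\cR\sim2\sigma^2\Big(\sqrt{s\log(n_2/s)}+\sqrt{\log n_1}\Big)^2 .
\end{equation}
It also follows that $\cR\sim n_1^{2/p}\cR_{vect}$ if and only if $\sigma^2\min(p,\log n_1)=o(\cR_{vect})$. The lower bound of \cite{KT} ceases to have the right order when $\min(p,\log n_1)\gg s\log(en_2/s)$.

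For $q>0$, formula \eqref{main} requires $s^{2/q}\gg\sigma^2\log n_2$, and smaller balls are treated separately. There is one regime in which we obtain the rate but not the constant: $q>0$, with $s^{2/q}/\sigma^2$, $\log n_2$ and $\min(p,\log n_1)$ all of the same order.

The proofs extend the minimax Bayes method of Donoho and Johnstone \cite{DJ} to large deviations. Bayes estimation in a Kullback--Leibler neighbourhood of a fixed model, and its link with exponential moments of the loss, appear in \cite{LN,FDP,Merhav}. The use of the information carried by a randomly selected index in our upper bound is in the spirit of \cite{RZ}.

Section \ref{notation} contains the notation and two preliminary lemmas. The lower bounds are in Section \ref{lower}. Section \ref{minimax} gives the upper bounds and the resulting expressions for the risk. The longer proofs are deferred to the appendices.

\subsection{Definitions and notation}\label{notation}

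The risk for $(s,\sigma)$ is $\sigma^2$ times the risk for $(s\sigma^{-q},1)$, so \emph{from now on $\sigma=1$}. We write $\wedge$ and $\vee$ for the minimum and maximum, $\Phi$ for the standard normal distribution function, $\gamma$ for the standard Gaussian measure in any dimension, and $\KL$ for the Kullback--Leibler divergence. Set
\begin{gather*}
\eps=s/n_2,\qquad \lambda=\sqrt{2\log(e+1/\eps)},\qquad k=s\lambda^{-q},\qquad \rho^2=k\lambda^2,\\
r=s^{1/q}\quad(r=\infty\text{ if }q=0),\qquad p_*=p\wedge\log n_1 .
\end{gather*}
Note that $\|v\|_2\le r$ on $\mathbb B_q(s)$. Soft thresholding, $S_\lambda(y)=\mathrm{sign}(y)(|y|-\lambda)_+$, acts entrywise on vectors and matrices.

For a concave function $b:[0,\infty)\to(0,\infty)$ define
$$\cV(b)=\sup_{0\le t\le\log n_1}(n_1e^{-t})^{2/p}\,b(t).$$
Such a function is nondecreasing, and $b(t)/t$ is nonincreasing. For $t>p$ this gives $e^{-2t/p}b(t)\le e^{-2t/p}(t/p)b(p)\le b(p)$. Hence
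\begin{equation}\label{Vbounds}
n_1^{2/p}\,b(0)\le\cV(b)\le n_1^{2/p}\,b(p_*).
\end{equation}

A \emph{pair} in $\bR^d$ is the law $\nu$ of a random element $(\theta,\zeta)$ of $\bR^d\times\bR^d$ such that the law $\nu_\theta$ of $\theta$ has finite support and
$$D(\nu):=\KL(\nu,\nu_\theta\otimes\gamma)<\infty .$$
For a measurable $\delta:\bR^d\to\bR^d$ put
$$L(\delta,\nu)=\bE\|\delta(\theta+\zeta)-\theta\|_2^2,\qquad \mmse(\nu)=\inf_\delta L(\delta,\nu).$$
The infimum is attained by the posterior mean, which is bounded. Under finite mixtures of pairs, $D$ is convex and $\mmse$ is concave. Talagrand's inequality \cite{Talagrand} states that the squared quadratic Wasserstein distance from any law $Q$ to $\gamma$ is at most $2\KL(Q,\gamma)$. Applying it conditionally on $\theta$, we can realize every pair so that
\begin{equation}\label{T2}
\zeta=g+w,\qquad g\sim\gamma\ \text{is independent of }\theta,\qquad \bE\|w\|_2^2\le2D(\nu).
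\end{equation}
We denote by $\mathcal P$ the set of pairs in $\bR^{n_2}$ with $\theta\in\mathbb B_q(s)$ almost surely.

The function in \eqref{main} is
$$\beta_q(\eps,\tau)=\sup\big\{\mmse(\nu):\ \nu\text{ is a pair in }\bR,\ \bE|\theta|^q\le\eps,\ D(\nu)\le\tau\big\}.$$
For $\tau=0$ it is the minimax Bayes risk of \cite{DJ}, with finitely supported priors. We put
$$B(t)=n_2\,\beta_q(\eps,t/n_2)\wedge r^2,$$
so that \eqref{main} reads $\cR\sim\cV(B)$. The next two lemmas are proved in Appendices \ref{A_beta} and \ref{A_soft}.

\begin{lemma}\label{lem_beta}
The function $\beta_q$ is concave, and nondecreasing in each argument. For all $\eps>0$, $\tau\ge0$ and $0<c\le1$,
\begin{itemize}
\item[(a)] $0<\beta_q(\eps,\tau)\le(1+\sqrt{2\tau})^2$ and $\beta_q(c\eps,c\tau)\ge c\,\beta_q(\eps,\tau)$;
\item[(b)] $(1+\sqrt\tau)^{2-q}\beta_q(\eps,0)\le\beta_q(\eps,\tau)\le\beta_q(\eps,0)+\omega(\tau)$, where $\omega$ does not depend on $\eps$ and $\omega(\tau)\to0$ as $\tau\to0$.
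\end{itemize}
\end{lemma}

The case $\eps\to0$ is described by the functions
$$F_q(x)=x+\max\Big\{\frac{2a-1}{a^q}:\ a\ge1,\ \frac{(a-1)^2}{a^q}\le x\Big\},\qquad \Gamma(t)=\rho^2F_q\Big(\frac{2t}{\rho^2}\Big).$$
In particular, $F_0(x)=(1+\sqrt x)^2$ and $F_1(x)=1+x/2+\sqrt{x+x^2/4}$. Let $\kappa=(1+2\lambda^{q/2-1})^2$. Then $1\le\kappa\le9$, and $\kappa\to1$ as $\eps\to0$.

\begin{lemma}\label{lem_soft}
The function $F_q$ is concave and $(1+\sqrt x)^{2-q}\le F_q(x)\le(1+\sqrt x)^2$. Moreover, $B\le\kappa(\Gamma\wedge r^2)$, and every $\nu\in\mathcal P$ satisfies
$$\mmse(\nu)\le B(D(\nu)),\qquad L(S_\lambda,\nu)\le\kappa\,\Gamma(D(\nu)).$$
\end{lemma}

\section{Lower bounds}\label{lower}

We first give an asymptotically exact lower bound (Theorem \ref{thm_lower}) and then a non-asymptotic one (Theorem \ref{thm_lower_rate}). The asymptotic setting is as follows.

\begin{Assumption}\label{ass}
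The numbers $q\in[0,2)$ and $p_0>0$ are fixed and $n_2\to\infty$. The parameters $n_1\ge1$, $p\in[p_0,\infty]$ and $s$ depend on $n_2$ in an arbitrary way, except that $r^2/\log n_2\to\infty$ if $q>0$.
\end{Assumption}

\begin{theorem}\label{thm_lower}
Let Assumption \ref{ass} hold. Then
\begin{itemize}
\item[(i)] for every fixed $0<c<1$,
$$\inf_{\hat M}\sup_{M\in\mathcal A(q,s)}\bP\big\{\|\hat M-M\|_{2,p}^2\ge c\,\cV(B)\big\}\to1;$$
\item[(ii)] $\cR\ge(1+o(1))\,\cV(B)$.
\end{itemize}
If $\eps\to0$, both statements also hold with $\Gamma\wedge r^2$ in place of $B$.
\end{theorem}

\begin{proof}
Part (ii) is a consequence of (i). For a finitely supported prior $\pi$ on $\mathbb B_q(s)$, let $(\theta,\xi)\sim\pi\otimes\gamma$ and define
$$h_\pi(x)=\inf_\delta\bP\{\|\delta(\theta+\xi)-\theta\|_2^2\ge x\},\qquad h(x)=\sup_\pi h_\pi(x).$$
The following lemma, proved in Appendix \ref{A_rows}, reduces the problem to one row.

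\begin{lemma}\label{lem_rows}
Let $x,N>0$, and let $Z$ be binomial with parameters $n_1$ and $h(x)$. Then
$$\inf_{\hat M}\sup_{M\in\mathcal A(q,s)}\bP\big\{\|\hat M-M\|_{2,p}^2\ge N^{2/p}x\big\}\ge\bP(Z\ge N).$$
\end{lemma}

By passing to subsequences we may assume that $\eps\to\eps_0\in[0,\infty]$. Put
$$\bar B=\Gamma\wedge r^2\quad\text{if }\eps_0=0,\qquad \bar B=B\quad\text{if }\eps_0>0 .$$
By Lemma \ref{lem_soft}, $B\le(1+o(1))\bar B$ uniformly, so it suffices to prove (i) for $\bar B$. The main step is the next lemma, proved in Appendix \ref{A_one}.

\begin{lemma}\label{lem_one}
Let Assumption \ref{ass} hold and $\eps\to\eps_0$. Then $B(0)\sim\bar B(0)\to\infty$ and $\bar B(0)=o(r^2)$. Also, $\bar B(0)\sim\rho^2$ if $\eps_0=0$, and $\bar B(0)\asymp n_2$ if $\eps_0>0$. For every fixed $0<c<1$ and every sequence $t\ge0$,
\begin{itemize}
\item[(a)] if $t/\bar B(0)\to0$, then $\bar B(t)\sim\bar B(0)$;
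\item[(b)] $h(c\bar B(0))\to1$;
\item[(c)] if $t/\bar B(0)$ has a limit in $(0,\infty]$, then $e^t\,h(c\bar B(t))\to\infty$.
\end{itemize}
\end{lemma}

Choose $t\in[0,\log n_1]$ with $(n_1e^{-t})^{2/p}\bar B(t)\sim\cV(\bar B)$. Along a further subsequence, $t/\bar B(0)$ converges in $[0,\infty]$.

If the limit is $0$, then $\cV(\bar B)\sim n_1^{2/p}\bar B(0)$ by (a). Apply Lemma \ref{lem_rows} with $x=c\bar B(0)$ and $N=cn_1$. By (b) and Markov's inequality, $\bP(Z<N)\le(1-h(x))/(1-c)\to0$. Moreover, $N^{2/p}x\ge(c^{1+2/p_0}+o(1))\cV(\bar B)$.

If the limit is positive, take $x=c\bar B(t)$ and $N=n_1e^{-t}\ge1$. By (c), $\bE Z/N\to\infty$. As $\mathrm{Var}\,Z\le\bE Z$, Chebyshev's inequality gives $\bP(Z\ge N)\to1$. Moreover, $N^{2/p}x\sim c\,\cV(\bar B)$.

Since $c$ can be taken arbitrarily close to $1$, (i) follows.
\end{proof}

For the non-asymptotic bound, define
\begin{equation}\label{psi}
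\psi=n_1^{2/p}\,\Big[\big\{(\rho^2\wedge n_2)+p_*\big\}\wedge r^2\Big].
\end{equation}
For $q=0$ this is of order $n_1^{2/p}\{s\log(en_2/s)+p\wedge\log n_1\}$.

\begin{theorem}\label{thm_lower_rate}
Let $n_1,n_2\ge1$, $0\le q<2$ and $0<p_0\le p\le\infty$. There is $c^*>0$ depending only on $p_0$ such that
\begin{itemize}
\item[(i)] $\displaystyle\inf_{\hat M}\sup_{M\in\mathcal A(q,s)}\bP\big\{\|\hat M-M\|_{2,p}^2\ge c^*\psi\big\}\ge1/84$;
\item[(ii)] $\cR\ge c^*\psi/84$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{A_rate}. The term $p_*$, which is absent from \cite{KT}, comes from a two-point bound at a small probability level, as does the deviation term in \cite{MVS}.

\section{Minimax rates and exact constants}\label{minimax}

Given $\delta:\bR^{n_2}\to\bR^{n_2}$, let $\hat M_\delta$ be the estimator with rows $\delta(Y_{i\cdot})$. The next theorem bounds its risk in terms of the behaviour of $\delta$ under perturbed noise. The bound is non-asymptotic and is proved in Appendix \ref{A_upper}.

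\begin{theorem}\label{thm_upper}
Let $n_1,n_2\ge1$ and $0<p\le\infty$, and let $b:[0,\infty)\to(0,\infty)$ be concave.
\begin{itemize}
\item[(i)] If $L(\delta,\nu)\le b(D(\nu))$ for all $\nu\in\mathcal P$, then
\begin{equation}\label{upper}
\sup_{M\in\mathcal A(q,s)}\bE\|\hat M_\delta-M\|_{2,p}^2\le\frac{b(1)}{b(0)}\,\cV(b).
\end{equation}
\item[(ii)] If $\mmse(\nu)\le b(D(\nu))$ for all $\nu\in\mathcal P$, then \eqref{upper} holds for some $\delta$, which may depend on $n_1$ and $p$.
\end{itemize}
\end{theorem}

Combined with Theorem \ref{thm_lower}, this gives the main result.

\begin{theorem}\label{thm_exact}
Under Assumption \ref{ass}, $\cR\sim\cV(B)$. Furthermore, $\cR\sim n_1^{2/p}\cR_{vect}$ if and only if $p\wedge\log n_1=o(\cR_{vect})$.
\end{theorem}

\begin{proof}
We may assume that $\eps\to\eps_0$. By Lemmas \ref{lem_beta} and \ref{lem_soft}, Theorem \ref{thm_upper}(ii) applies with $b=B$. By Lemma \ref{lem_one}, $B(1)\le(1+o(1))\bar B(1)\sim B(0)$. Hence $\cR\le(1+o(1))\cV(B)$, and Theorem \ref{thm_lower} gives the reverse inequality. Taking $n_1=1$ we get $\cR_{vect}\sim B(0)\sim\bar B(0)$.

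If $p_*=o(\bar B(0))$, then $B(p_*)\sim B(0)$ by Lemma \ref{lem_one}(a), and \eqref{Vbounds} yields $\cR\sim n_1^{2/p}\cR_{vect}$. Otherwise $p_*\ge c_0\bar B(0)$ along a subsequence, for some $c_0>0$. Use the lower bound of Lemma \ref{lem_beta}(b) if $\eps_0>0$, and the lower bound on $F_q$ if $\eps_0=0$. Since $\bar B(0)=o(r^2)$, we obtain $c_1>0$ such that, for each fixed $x>0$ and all large $n_2$,
$$\bar B\big(x\bar B(0)\big)\ge(1+c_1\sqrt x)^{2-q}\bar B(0).$$
For $x\le c_0$ the point $t=x\bar B(0)$ lies in $[0,\log n_1]$. Theorem \ref{thm_lower} then gives, along the subsequence,
$$\liminf\frac{\cR}{n_1^{2/p}\cR_{vect}}\ge e^{-2x/c_0}(1+c_1\sqrt x)^{2-q}.$$
The right side exceeds $1$ for small $x$.
\end{proof}

For sparse rows, both the risk and an optimal estimator have a simple form. Recall that SLOPE with a fixed level $\alpha_0\in(0,1)$ is the map
$$\delta_{\rm SL}(y)=\mathop{\rm argmin}_{v\in\bR^{n_2}}\Big\{\frac12\|y-v\|_2^2+\sum_{j=1}^{n_2}\Phi^{-1}\Big(1-\frac{j\alpha_0}{2n_2}\Big)|v|_{(j)}\Big\},$$
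where $|v|_{(1)}\ge|v|_{(2)}\ge\cdots$ are the ordered absolute values of the entries of $v$. Su and Cand\`es \cite[Theorem 1.1]{SC} proved that its maximal quadratic risk on $\mathbb B_0(s)$ is $(2+o(1))s\log(n_2/s)$ when $s/n_2\to0$. The three corollaries below are proved in Appendix \ref{A_cor}.

\begin{Corollary}\label{cor_sparse}
Let Assumption \ref{ass} hold and $s/n_2\to0$.
\begin{itemize}
\item[(i)] We have
$$\cR\sim\max_{0\le t\le\log n_1}(n_1e^{-t})^{2/p}\big\{\rho^2F_q(2t/\rho^2)\wedge r^2\big\}.$$
This risk is attained by $\alpha S_\lambda(Y)$ for a suitable non-random $\alpha\in[0,1]$.
\item[(ii)] If $q=0$, then $\rho^2\sim2s\log(n_2/s)$ and
$$\cR\sim n_1^{2/p}e^{-u^2/p}(\rho+u)^2,\qquad u=\frac{\sqrt{\rho^2+4p}-\rho}2\wedge\sqrt{2\log n_1}.$$
This risk is attained by $S_\lambda(Y)$. It is also attained by SLOPE applied to each row, which does not depend on $s$, $p$ or $n_1$.
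\end{itemize}
\end{Corollary}

For $p=\infty$, part (ii) is \eqref{example}. For $p=\infty$ and $q=1$, part (i) gives
$$\cR\sim\Big(s\lambda+\log n_1+\sqrt{\log^2n_1+2s\lambda\log n_1}\Big)\wedge s^2 .$$
Next, the lower bound of Theorem \ref{thm_lower_rate} always has the right order.

\begin{Corollary}\label{cor_rate}
Let $n_1,n_2\ge1$, $0\le q<2$ and $0<p\le\infty$. One of the estimators $0$, $Y$, $S_\lambda(Y)$ has maximal risk at most $C\psi$ on $\mathcal A(q,s)$, where $C$ is an absolute constant. Thus $\cR\asymp\psi$ for $p\ge p_0$, with constants depending only on $p_0$.
\end{Corollary}

Finally, we consider the small balls excluded by Assumption \ref{ass}. Here an integer part enters the risk already for $n_1=1$; see \cite[Chapter 13]{Johnstone} and \cite{Zhang} for the vector case.

\begin{Corollary}\label{cor_small}
Fix $0<q<2$ and $p_0>0$, and let $n_2\to\infty$ and $p\ge p_0$. Put $\lambda_0=\sqrt{2\log n_2}$ and suppose that $k_0=s\lambda_0^{-q}$ is bounded.
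\begin{itemize}
\item[(i)] If $k_0\le1$ or $p_*=o(\log n_2)$, then $\cR\sim n_1^{2/p}\lambda_0^2\big\{\lfloor k_0\rfloor+(k_0-\lfloor k_0\rfloor)^{2/q}\big\}$.
\item[(ii)] If $p_*/\log n_2\to\infty$, then $\cR\sim n_1^{2/p}r^2$.
\end{itemize}
\end{Corollary}

In particular, for fixed $p<\infty$ and fixed $q$, the relation $\cR\sim n_1^{2/p}\cR_{vect}$ holds as $n_2\to\infty$ with no condition on $n_1$ and $s$.

\appendix

\section{Proof of Lemma \ref{lem_beta}}\label{A_beta}

Monotonicity is clear. Concavity holds because, under mixtures, $\bE|\theta|^q$ is linear, $D$ is convex and $\mmse$ is concave.

(a) Take $\theta\in\{0,1\}$ with $\bP(\theta=1)=\eps\wedge\frac12$, and independent standard Gaussian noise. This shows that $\beta_q>0$. The estimator $\delta(y)=y$ and \eqref{T2} give the upper bound. For the last inequality, mix a pair, taken with weight $c$, with the pair in which $\theta=0$ and $\zeta\sim\gamma$.

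(b) Let $a=1+\sqrt\tau$, and let $(\theta,\zeta)$ follow a pair with $D=0$. Replacing it by $(a\theta,a\zeta)$ multiplies $\mmse$ by $a^2$ and $\bE|\theta|^q$ by $a^q$. The new pair has $D=(a^2-1)/2-\log a\le(a-1)^2=\tau$. So $\beta_q(a^q\eps,\tau)\ge a^2\beta_q(\eps,0)$, and (a) with $c=a^{-q}$ gives the lower bound.

For the upper bound, let $\nu$ be a pair with $\bE|\theta|^q\le\eps$ and $D(\nu)\le\tau$, and put $\nu_0=\nu_\theta\otimes\gamma$. Let $f(y)=\bE_{\nu_0}(\zeta\mid\theta+\zeta=y)$, and let $f_T$ be its truncation to $[-T,T]$. The estimator $y-f_T(y)$ has loss $X=(\zeta-f_T(\theta+\zeta))^2\le(|\zeta|+T)^2$. For $g\sim\gamma$ we have
\begin{equation}\label{tail}
\bE(|g|-T)_+^2=\sqrt{2/\pi}\int_0^\infty x^2e^{-(x+T)^2/2}\,dx\le e^{-T^2/2}.
\end{equation}
By orthogonality, Jensen's inequality and \eqref{tail},
$$\bE_{\nu_0}X=\mmse(\nu_0)+\bE_{\nu_0}(|f(\theta+\zeta)|-T)_+^2\le\beta_q(\eps,0)+e^{-T^2/2}.$$
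For $0<z\le1/4$ we have $e^{zX}\le1+zX+z^2X^2e^{X/4}$, and $\bE_{\nu_0}X^2e^{X/4}\le C_T$ for a finite $C_T$ depending only on $T$. The variational formula for $\KL$ gives
$$\mmse(\nu)\le\bE_\nu X\le\frac{\tau+\log\bE_{\nu_0}e^{zX}}z\le\beta_q(\eps,0)+e^{-T^2/2}+\frac\tau z+zC_T .$$
Define $\omega(\tau)$ as the infimum, over $T>0$ and $0<z\le1/4$, of the sum of the last three terms. It tends to $0$ with $\tau$.

\section{Proof of Lemma \ref{lem_soft}}\label{A_soft}

1) \emph{The function $F_q$.} For $a\ge1$ put $f_1(a)=(a-1)^2a^{-q}$ and $f_2(a)=(2a-1)a^{-q}$, so that $f_1+f_2=a^{2-q}$. Let $G(x)=F_q(x)-x$. The function $f_1$ increases from $0$ to $\infty$. The function $f_2$ increases on $[1,a_q)$ and decreases afterwards, where $a_q=\infty$ for $q\le1$ and $a_q=q/(2q-2)$ for $q>1$. Hence
\begin{equation}\label{ax}
G(x)=f_2(a(x)),\qquad a(x)=f_1^{-1}(x)\wedge a_q .
\end{equation}
On $(1,a_q)$ the ratio
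$$\frac{f_2'(a)}{f_1'(a)}=\frac1{a-1}\Big(1-\frac{qa}{q+(2-q)a}\Big)$$
is positive and decreasing. Thus $G$ is continuous, nondecreasing and concave, with $G(0)=1$. The inequality $f_2\le1+2\sqrt{f_1}$ gives $F_q(x)\le(1+\sqrt x)^2$. For $a=1+\sqrt x$ we have $f_1(a)\le x$, so $F_q(x)\ge f_1(a)+f_2(a)=a^{2-q}$.

2) \emph{Soft thresholding in dimension one.} For real $\theta,z$ and $\mu>0$, the error $|S_\mu(\theta+z)-\theta|$ is at most $\mu+|z|$. It is also at most $|\theta|\vee(|z|-\mu)_+$. With $z=g+w$, these two bounds imply
\begin{equation}\label{pointwise}
\begin{split}
|S_\mu(\theta+g+w)-\theta|\le{}&\max\{|\theta|\wedge(\mu+|w|),\,|w|\}\\
&+|g|\,\mathbb I(|\theta|>\mu)+(|g|-\mu)_+ .
\end{split}
\end{equation}
Take $\mu=\lambda$. Let $\nu$ be a pair in $\bR$ with $\bE|\theta|^q\le\eps$ and $D(\nu)\le t/n_2$, realized as in \eqref{T2}. Put $x=2t/\rho^2$, $W=|w|/\lambda$ and $A=(|\theta|/\lambda)\wedge(1+W)$. Then
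$$n_2\bE A^q\le k,\qquad n_2\bE W^2\le kx,\qquad (A-1)_+\le W .$$
Let $z\mapsto\ell_0+\ell_1z$ be an affine majorant of $G$ on $[0,\infty)$. Necessarily $\ell_0\ge1$ and $\ell_1\ge0$. For all $a\ge0$,
$$a^2-(a-1)_+^2\le\ell_0a^q+\ell_1(a-1)_+^2 .$$
Indeed, this follows from $a^2\le a^q$ if $a\le1$, and from $f_2(a)\le G(f_1(a))$ if $a\ge1$. Therefore
$$(A\vee W)^2\le W^2+A^2-(A-1)_+^2\le(1+\ell_1)W^2+\ell_0A^q .$$
Taking expectations and then the infimum over affine majorants, we get $n_2\lambda^2\bE(A\vee W)^2\le\rho^2(x+G(x))=\Gamma(t)$. This controls the first term in \eqref{pointwise}.

The second moments of the other two terms are at most $k/n_2\le\eps$ and, by \eqref{tail}, $e^{-\lambda^2/2}\le\eps$. As $s=\rho^2\lambda^{q-2}\le\Gamma(t)\lambda^{q-2}$, Minkowski's inequality gives
\begin{equation}\label{scalar}
n_2L(S_\lambda,\nu)\le\big(\sqrt{\Gamma(t)}+2\sqrt s\big)^2\le\kappa\,\Gamma(t).
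\end{equation}
In particular $B\le\kappa(\Gamma\wedge r^2)$.

3) \emph{Dimension $n_2$.} Let $\nu\in\mathcal P$. Let $\bar\nu$ be the law of $(\theta_J,\zeta_J)$, where $J$ is an independent uniform index. Then $\bE|\theta_J|^q\le\eps$. The divergence of a law from a product measure is at least the sum of the marginal divergences. Applying this conditionally on $\theta$ and using the convexity of $D$, we get $D(\bar\nu)\le D(\nu)/n_2$.

A scalar rule $\delta$ applied entrywise satisfies $L(\delta,\nu)=n_2L(\delta,\bar\nu)$. The bound for $S_\lambda$ now follows from \eqref{scalar}. Also $\mmse(\nu)\le n_2\mmse(\bar\nu)$ and $\mmse(\nu)\le L(0,\nu)\le r^2$, so $\mmse(\nu)\le B(D(\nu))$.

\section{Proof of Lemma \ref{lem_rows}}\label{A_rows}

Fix $\pi$ and let $\eta(y)=\min_{a\in\bR^{n_2}}\bP(\|a-\theta\|_2^2\ge x\mid\theta+\xi=y)$. Since $\pi$ has finite support, $a$ may be restricted to a finite set that does not depend on $y$. So the minimum is attained by a measurable rule, and $\bE\eta(\theta+\xi)=h_\pi(x)$.

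Draw the rows of $M$ independently from $\pi$, and let $\hat M$ be any estimator. Given $Y$, the rows of $M$ are independent and $\hat M$ is fixed. Hence the events $\{\|\hat M_{i\cdot}-M_{i\cdot}\|_2^2\ge x\}$ are conditionally independent, with probabilities at least $\eta(Y_{i\cdot})$. The number of these events that occur is therefore stochastically larger than $\sum_i\mathbb I(U_i\le\eta(Y_{i\cdot}))$, where the $U_i$ are i.i.d.\ uniform on $[0,1]$ and independent of $Y$. This sum is binomial with parameters $n_1$ and $h_\pi(x)$.

If at least $N$ of the events occur, then $\|\hat M-M\|_{2,p}^2\ge N^{2/p}x$. It remains to bound the supremum over $M$ from below by the average, and to let $h_\pi(x)$ tend to $h(x)$.

\section{Proof of Lemma \ref{lem_one}}\label{A_one}

We begin with two bounds that are also used later. Let $e_1,\dots,e_{n_2}$ be the canonical basis. For $0<a\le r$, take the uniform prior on $\{ae_1,-ae_1\}$. An estimator with error less than $a$ identifies the sign, and the Bayes error of this test is $\Phi(-a)$. Thus
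\begin{equation}\label{twopoint}
h(a^2)\ge\Phi(-a)\ge\frac{e^{-(a+1)^2/2}}{\sqrt{2\pi}}\ge\frac{e^{-a^2-1}}{\sqrt{2\pi}} .
\end{equation}
The second bound uses the classical prior with one spike in each block (see \cite{Johnstone}). We allow the spikes in the data to differ from those to be estimated.

\begin{lemma}\label{lem_block}
Let $1\le K\le n_2$ and $N=\lfloor n_2/K\rfloor$. Let $J_1,\dots,J_K$ be independent and uniform on $K$ disjoint blocks of $N$ indices. For $v\in[0,\infty)^K\setminus\{0\}$ and $v'\in[0,\mu]^K$, put
$$\theta=\sum_lv_le_{J_l},\qquad y=\sum_lv'_le_{J_l}+\xi,$$
where $\xi\sim\gamma$ is independent of $(J_l)$. Let $Q$ be the law of $((J_l),y)$. Then, for all $\delta$, $z>0$ and $0<c<1$,
$$Q\big\{\|\delta(y)-\theta\|_2^2<c\|v\|_2^2\big\}\le\frac2{1-c}\Big(\Phi(-z)+\frac{e^{\mu^2/2+\mu z}}N\Big).$$
\end{lemma}

\begin{proof}
Let $u=u(y)$ be a unit vector whose span contains $\delta(y)$. Then $\|\delta(y)-\theta\|_2^2\ge\|v\|_2^2-\langle\theta,u\rangle^2$. Given $y$, the $J_l$ are independent. Let $U_l$ be the largest posterior probability of a value of $J_l$. Both $\|\bE(\theta\mid y)\|_2^2$ and $\mathrm{Var}(\langle\theta,u\rangle\mid y)$ are at most $\sum_lv_l^2U_l$. Hence $\bE\langle\theta,u\rangle^2\le2\sum_lv_l^2\,\bE U_l$.

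Next, $\bE U_l=Q(\hat J_l=J_l)$, where the posterior mode $\hat J_l$ depends only on block $l$. Given $J_l=j$, the event $\{y_j>v_l'+z\}$ has probability $\Phi(-z)$. Outside this event, the density of the block with respect to $\gamma$ is at most $e^{\mu^2/2+\mu z}$. Since $\sum_j\gamma(\hat J_l=j)=1$, we get $\bE U_l\le\Phi(-z)+e^{\mu^2/2+\mu z}/N$. Markov's inequality completes the proof.
\end{proof}

\emph{The size of $\bar B(0)$, and part (a).} Suppose that $\eps_0=0$, so that $\lambda\to\infty$. If $q=0$, then $k=s\ge1$. If $q>0$, Assumption \ref{ass} gives $s\to\infty$. Hence $\lambda^2=O(\log n_2)$, $k=(r/\lambda)^q\to\infty$ and $r^2/\rho^2=k^{2/q-1}\to\infty$. In both cases $\bar B(0)=\rho^2$ for large $n_2$, and $\rho\to\infty$. Part (a) follows from $\Gamma(t)\le(\rho+\sqrt{2t})^2$.

If $\eps_0>0$, then $r^2/n_2\to\infty$. Lemma \ref{lem_beta}(a) gives $\bar B(0)\asymp n_2$, and part (a) follows from Lemma \ref{lem_beta}(b).

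\smallskip
We prove (b) and (c) in three cases.

\emph{Case (1): $t/\bar B(0)\to\infty$.} The upper bounds on $\beta_q$ and $F_q$ show that $\bar B(t)\le(2+o(1))t$. Apply \eqref{twopoint} with $a^2=c\bar B(t)\le r^2$. As $t\to\infty$, we get $h(a^2)\ge e^{-(c+o(1))t}$, which is (c).

\smallskip
In the remaining cases either $t=0$, which corresponds to (b), or $t/\bar B(0)$ has a finite positive limit. As $c$ is arbitrary, we may replace it by $c^4$ in (b) and (c). Put
$$\mathcal E_\delta=\big\{\theta\in\mathbb B_q(s),\ \|\delta(y)-\theta\|_2^2\ge c^4\bar B(t)\big\}.$$
We construct a law $P$ under which $\theta$ is finitely valued and $y-\theta\sim\gamma$ is independent of $\theta$. We also construct a law $Q$, equal to $P$ if $t=0$, such that
\begin{equation}\label{goal}
\inf_\delta Q(\mathcal E_\delta)\to1,\qquad\text{and}\qquad Q\Big\{\log\frac{dQ}{dP}>ct\Big\}\to0 .
\end{equation}
This is sufficient. Indeed, the usual change of measure gives
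$$P(\mathcal E_\delta)\ge e^{-ct}\,Q\Big(\mathcal E_\delta\cap\Big\{\log\frac{dQ}{dP}\le ct\Big\}\Big)\ge e^{-ct}(1-o(1))$$
uniformly in $\delta$. Conditioning the prior on $\mathbb B_q(s)$ can only increase $P(\mathcal E_\delta)$. So $h(c^4\bar B(t))\ge e^{-ct}(1-o(1))$, which implies (b) and (c).

\emph{Case (2): $\eps_0=0$.} The numbers $x=2t/\rho^2$ and $a=a(x)$, see \eqref{ax}, are bounded. Let $K=\lfloor ka^{-q}\rfloor+1$. Then $K-1\sim ka^{-q}$, with equality if $q=0$. Define in $\bR^K$
$$v=c\,\big(a\lambda,\dots,a\lambda,\ \rho\sqrt{x-f_1(a)}\big),\qquad v'=c\,(\lambda,\dots,\lambda,0).$$
Let $Q$ be as in Lemma \ref{lem_block}, and let $P$ be the law obtained by using $v$ in place of $v'$.

If $q=0$, then $f_1(a)=x$ and $v$ has $s$ non-zero entries. If $q>0$, then
$$\sum_lv_l^q\le c^qs\big(1+x^{q/2}k^{q/2-1}\big)\le s$$
for large $n_2$. So $\theta\in\mathbb B_q(s)$ in both cases. Furthermore,
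$$\|v\|_2^2\sim c^2\rho^2\big(a^{2-q}+x-f_1(a)\big)=c^2\Gamma(t),\qquad \Delta^2:=\|v-v'\|_2^2\le c^2\rho^2x=2c^2t .$$
For large $n_2$ we have $K\le2s$, so $\log N\ge(1+o(1))\lambda^2/2$. Lemma \ref{lem_block} with $\mu=c\lambda$ and $z=\sqrt\lambda$ gives the first part of \eqref{goal}.

If $t=0$, then $v=v'$ and $Q=P$. Otherwise $t\to\infty$, and under $Q$ the variable $\log(dQ/dP)$ is $\mathcal N(\Delta^2/2,\Delta^2)$. Chebyshev's inequality gives the second part of \eqref{goal}.

\emph{Case (3): $\eps_0>0$.} Passing to a subsequence, we assume that $t/n_2\to\tau_0<\infty$. Here $\tau_0>0$ unless $t=0$. Let $\beta^*=\beta_q(\eps_0,\tau_0)$, where $\beta_q(\infty,\tau)=\sup_\eps\beta_q(\eps,\tau)$. Lemma \ref{lem_beta}(a) extends to this value of the first argument. For large $n_2$ it gives
$$cB(t)\le n_2\,\beta_q(c\eps,ct/n_2)\le n_2\beta^* .$$
It also gives $\beta_q(c^2\eps_0,c^2\tau_0)\ge c^2\beta^*$. So there is a fixed pair $\nu$ in $\bR$ with
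$$\bE|\theta|^q<\eps_0,\qquad D(\nu)\le c^2\tau_0,\qquad \mmse(\nu)>c^3\beta^* .$$
Let the couples $(\theta_j,y_j-\theta_j)$, $j\le n_2$, be i.i.d.\ with law $\nu$ under $Q$ and with law $\nu_\theta\otimes\gamma$ under $P$. If $t=0$, then $Q=P$. Otherwise $\log(dQ/dP)$ is, under $Q$, a sum of $n_2$ i.i.d.\ integrable variables with mean $D(\nu)<c\tau_0$. The law of large numbers gives the second part of \eqref{goal}. It also gives $Q\{\theta\in\mathbb B_q(s)\}\to1$.

Put $X=\theta-\bE_Q(\theta\mid y)$. Under $Q$ its entries are i.i.d.\ and bounded by a constant $C_\nu$. Given $y$ they are independent and centered. Let $u=u(y)$ be a unit vector whose span contains $\delta(y)-\bE_Q(\theta\mid y)$. Then
$$\|\delta(y)-\theta\|_2^2\ge\|X\|_2^2-\langle X,u\rangle^2,\qquad \bE_Q\langle X,u\rangle^2\le C_\nu^2 .$$
Now $\|X\|_2^2/n_2\to\mmse(\nu)$ in probability, while $c^4B(t)/n_2\le c^3\beta^*<\mmse(\nu)$. This proves the first part of \eqref{goal}.

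\smallskip
It remains to show that $B(0)\sim\bar B(0)$. By Lemma \ref{lem_soft}, $B(0)\ge\mmse(\pi\otimes\gamma)\ge xh_\pi(x)$ for all $\pi$ and $x$. By (b), $B(0)\ge(1+o(1))\bar B(0)$. The reverse inequality is contained in Lemma \ref{lem_soft}.

\section{Proof of Theorem \ref{thm_lower_rate}}\label{A_rate}

Only (i) needs proof. Call $x>0$ \emph{attainable} if $h(x)\ge e^{-p_*}/20$. For such $x$, the variable $Z$ of Lemma \ref{lem_rows} has $\bE Z\ge n_1e^{-p_*}/20\ge1/20$. The Paley--Zygmund inequality gives
$$\bP(Z\ge\bE Z/2)\ge\frac{\bE Z}{4(1+\bE Z)}\ge\frac1{84}.$$
Also $(\bE Z/2)^{2/p}\ge40^{-2/p_0}e^{-2}n_1^{2/p}$. By Lemma \ref{lem_rows}, it suffices to find an attainable $x$ that is at least an absolute multiple of $n_1^{-2/p}\psi$.

We have $n_1^{-2/p}\psi\le x_1+x_2$, where $x_1=r^2\wedge(1+p_*)$ and $x_2=r^2\wedge\rho^2\wedge n_2$. By \eqref{twopoint}, $x_1$ is attainable. Let $N_0=10^4$. If $n_2\le N_0$ or $s<1$, then $x_2\le N_0x_1$ and we are done.

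Otherwise, apply Lemma \ref{lem_block} with
$$K=(\lfloor k\rfloor\vee1)\wedge\lfloor n_2/N_0\rfloor,\qquad v_l=v_l'=\mu=(\lambda\wedge r)/4 .$$
If $k<1$, then $K=1$ and $\mu=r/4$. If $k\ge1$, then $\mu=\lambda/4$ and $\frac12\min(k,n_2/N_0)\le K\le k$. In both cases $\theta\in\mathbb B_q(s)$ and $K\mu^2\ge x_2/(32N_0)$.

As $K\le s$, we have $N\ge N_0\vee\lfloor1/\eps\rfloor$. Hence $e+1/\eps\le N^2$ and $\mu^2\le(\log N)/4$. Take $z=2$ and $c=1/2$, and use $\mu^2/2+2\mu\le\mu^2+2$. The bound of Lemma \ref{lem_block} is then at most $4(\Phi(-2)+e^2N_0^{-3/4})<1/2$. Thus $K\mu^2/2$ is attainable, and we take $x=x_1\vee(K\mu^2/2)$.

\section{Proof of Theorem \ref{thm_upper}}\label{A_upper}

Let $V$ be the right side of \eqref{upper}, and let $\ell=\log n_1$. For $p\ge2$ define
$$\phi(t)=\exp\Big(\max\Big\{\frac2p(t-\ell),\ t-\ell\Big\}\Big).$$
For $p<2$ put $\phi(0)=n_1^{-2/p}$ and $\phi(t)=\infty$ for $t>0$. In both cases $\phi$ is convex and nondecreasing.

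We claim that $b\le V\phi$. For $t\le\ell$ this follows from the definition of $\cV(b)$. For $t>\ell$, concavity gives
$$b(t)\le b(t+1)\le\frac{t+1}{\ell+1}\,b(\ell+1)\le e^{t-\ell}\,\frac{b(1)}{b(0)}\,b(\ell)\le Ve^{t-\ell},$$
where we used $b(\ell+1)-b(\ell)\le b(1)-b(0)$ and $b(\ell)\ge b(0)$. Consider the condition
\begin{equation}\label{cond}
L(\delta,\nu)\le V\phi(D(\nu))\qquad\text{for all }\nu\in\mathcal P .
\end{equation}
It holds under the hypothesis of (i). We show that it implies \eqref{upper}, and that some $\delta$ satisfies it under the hypothesis of (ii).

\smallskip
1) \emph{Condition \eqref{cond} implies \eqref{upper}.} Fix $M\in\mathcal A(q,s)$. Put $X_i=\|\delta(Y_{i\cdot})-M_{i\cdot}\|_2^2$ and $Z=\|\hat M_\delta-M\|_{2,p}^2$. If $p<2$, then \eqref{cond} gives $\bE X_i\le Vn_1^{-2/p}$, and we conclude from $Z\le n_1^{2/p-1}\sum_iX_i$.

Let $p\ge2$. We may assume that $\bP(Z>0)>0$. On $\{Z>0\}$ define the weights $w_i=X_i^{p/2}/\sum_lX_l^{p/2}$. For $p=\infty$, put instead weight $1$ on the first index that maximizes $X_i$. Whenever $w_i>0$,
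\begin{equation}\label{logZ}
\log Z=\log X_i+\frac2p\log\frac1{w_i}.
\end{equation}
Fix $T>0$ and let $Z_T=Z\wedge T$. Let $P_0$ be the law of $(I,E)$, where $I$ is uniform on $\{1,\dots,n_1\}$ and independent of the noise matrix $E$. Let $\tilde P$ have density $n_1w_IZ_T/\bE Z_T$ with respect to $P_0$, and denote its expectation by $\tilde\bE$. The quantities
$$H=\tilde\bE\log\frac1{w_I},\qquad K=\tilde\bE\log\frac{Z_T}{\bE Z_T}$$
are a conditional entropy and a divergence, so they are nonnegative. Both are finite, and $\KL(\tilde P,P_0)=\ell-H+K$.

Let $\nu$ be the law of $(M_{I\cdot},E_{I\cdot})$ under $\tilde P$. Under $P_0$ this couple has a law of the form $\pi_0\otimes\gamma$. By the chain rule and the data processing inequality,
$$D(\nu)\le\KL(\nu,\pi_0\otimes\gamma)\le\ell-H+K .$$
So $\nu\in\mathcal P$. Using \eqref{cond} and $2/p\le1$, we obtain
$$\tilde\bE X_I=L(\delta,\nu)\le V\phi(\ell-H+K)\le Ve^{K-2H/p}.$$
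Now \eqref{logZ} and Jensen's inequality give
$$\log\bE Z_T=\tilde\bE\log Z_T-K\le\log\tilde\bE X_I+\frac{2H}p-K\le\log V .$$
Letting $T\to\infty$ proves \eqref{upper}.

\smallskip
2) \emph{Existence of $\delta$.} We use a standard minimax argument, cf.\ \cite{Fan}. Let $\mathcal H$ be the Hilbert space of $\bR^{n_2}$-valued functions that are square integrable under $\gamma$. For $\eta>0$ and $\nu\in\mathcal P$ with $\phi(D(\nu))<\infty$, put
$$f_\nu(\delta)=L(\delta,\nu)-V\phi(D(\nu)),\qquad \mathcal C(\nu,\eta)=\{\delta\in\mathcal H:\ f_\nu(\delta)\le\eta\}.$$
The law of $\theta+\zeta$ is absolutely continuous, so $f_\nu$ is well defined on $\mathcal H$. The set $\mathcal C(\nu,\eta)$ is convex, and it is closed by Fatou's lemma. Hence it is weakly closed. For the pair with $\theta=0$ and $\zeta\sim\gamma$ it is a ball, hence weakly compact. It therefore suffices to show that $\mathcal C(\nu_1,\eta),\dots,\mathcal C(\nu_m,\eta)$ always have a common point. Any element of the intersection of all the sets then satisfies \eqref{cond}.

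Suppose that they have none. Then the convex set
$$\{z\in\bR^m:\ \text{there is a bounded }\delta\text{ with }z_i\ge f_{\nu_i}(\delta)\text{ for all }i\}$$
is disjoint from $(-\infty,\eta]^m$. By separation, there is a probability vector $(\alpha_i)$ with $\sum_i\alpha_if_{\nu_i}(\delta)\ge\eta$ for all bounded $\delta$. Let $\delta$ be the posterior mean under $\bar\nu=\sum_i\alpha_i\nu_i\in\mathcal P$. Since $\phi\circ D$ is convex,
$$\sum_i\alpha_if_{\nu_i}(\delta)\le\mmse(\bar\nu)-V\phi(D(\bar\nu))\le b(D(\bar\nu))-V\phi(D(\bar\nu))\le0,$$
a contradiction.

\section{Proofs of Corollaries \ref{cor_sparse}--\ref{cor_small}}\label{A_cor}

Suppose that $\delta$ is $1$-Lipschitz and that its quadratic risk on $\mathbb B_q(s)$ is at most $r_1^2$. By \eqref{T2} and Minkowski's inequality,
\begin{equation}\label{lipschitz}
L(\delta,\nu)\le\big(r_1+\sqrt{2D(\nu)}\big)^2,\qquad\nu\in\mathcal P .
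\end{equation}
The right side is a concave function of $D(\nu)$, so Theorem \ref{thm_upper}(i) applies.

\begin{proof}[Proof of Corollary \ref{cor_sparse}]
The lower bounds are given by Theorem \ref{thm_lower}. Since $\rho\to\infty$, we have $\Gamma(1)/\Gamma(0)\to1$.

Let $q=0$, so that $\Gamma(t)=(\rho+\sqrt{2t})^2$. For $S_\lambda$, apply Theorem \ref{thm_upper}(i) with $b=\kappa\Gamma$. SLOPE is a proximal map and hence $1$-Lipschitz. By the result of \cite{SC} quoted above, it satisfies \eqref{lipschitz} with $r_1\sim\rho$. So both estimators have maximal risk at most $(1+o(1))\cV(\Gamma)$. To compute $\cV(\Gamma)$, put $u=\sqrt{2t}$. The function $e^{-u^2/p}(\rho+u)^2$ increases while $u(\rho+u)<p$ and decreases afterwards, which gives the stated formula.

Let $q>0$. Put $V_0=\cV(\Gamma\wedge r^2)$ and $f(t)=\sqrt{V_0}\,(n_1e^{-t})^{-1/p}$. On $[0,\log n_1]$ the functions $\sqrt\Gamma-f$ and $r-f$ are concave and are never both positive. By separation in $\bR^2$, there is $\alpha\in[0,1]$ such that
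$$\alpha\sqrt\Gamma+(1-\alpha)r\le f\qquad\text{on }[0,\log n_1].$$
Write $\alpha S_\lambda-\theta=\alpha(S_\lambda-\theta)-(1-\alpha)\theta$. By Lemma \ref{lem_soft} and Minkowski's inequality, $\alpha S_\lambda$ satisfies the hypothesis of Theorem \ref{thm_upper}(i) with $b=\kappa(\alpha\sqrt\Gamma+(1-\alpha)r)^2$. Expanding the square shows that $b$ is concave. Finally, $b(1)/b(0)\le\Gamma(1)/\Gamma(0)$ and $\cV(b)\le\kappa V_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_rate}]
The zero estimator has risk at most $n_1^{2/p}r^2$. If $\rho<1$, then $s<1$ and $r^2\le s\le\rho^2\wedge n_2$, so this bound equals $\psi$.

Let $\rho\ge1$. Theorem \ref{thm_upper}(i) applies to $S_\lambda$ with $b(t)=18(\rho^2+2t)$, by Lemma \ref{lem_soft}. It applies to the identity with $b(t)=2(n_2+2t)$, by \eqref{lipschitz}. In both cases $b(1)/b(0)\le3$. By \eqref{Vbounds}, the best of the three estimators has maximal risk at most $C\psi$.
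\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_small}]
(i) Let $K=\lfloor k_0\rfloor+1$ and
$$v^0=\lambda_0\big(1,\dots,1,(k_0-\lfloor k_0\rfloor)^{1/q}\big)\in\bR^K,\qquad r_0=\|v^0\|_2 .$$
We must show that $\cR\sim n_1^{2/p}r_0^2$. Fix $0<c<1$. Lemma \ref{lem_block} with $v=v'=cv^0$, $\mu=c\lambda_0$ and $z=\sqrt{\lambda_0}$ gives $h(c^3r_0^2)\to1$. The lower bound follows from Lemma \ref{lem_rows} with $N=cn_1$, as in the proof of Theorem \ref{thm_lower}.

If $k_0\le1$, then $r_0=r$ and the zero estimator attains the bound. Let $k_0>1$, so that $r_0\ge\lambda_0$. The convex function $\sum_jz_j^{2/q}$ on $\{z\in[0,1]^{n_2}:\sum_jz_j\le k_0\}$ is maximal at an extreme point. Hence $\sum_j(|\theta_j|\wedge\lambda_0)^2\le r_0^2$ on $\mathbb B_q(s)$. By \eqref{pointwise} with $w=0$, together with \eqref{tail}, the map $S_{\lambda_0}$ satisfies \eqref{lipschitz} with $r_1=r_0+\sqrt{k_0}+1\sim r_0$. Since $p_*=o(r_0^2)$, Theorem \ref{thm_upper}(i) and \eqref{Vbounds} give the upper bound.

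(ii) The zero estimator gives the upper bound. Put $t=r^2+\log n_2$, so that $t=o(p_*)$. By \eqref{twopoint}, $e^th(r^2)\to\infty$. Apply Lemma \ref{lem_rows} with $x=r^2$ and $N=n_1e^{-t}$, which is at least $1$ for large $n_2$. Then $\bP(Z\ge N)\to1$ and $N^{2/p}\sim n_1^{2/p}$, which gives the lower bound.
\end{proof}

\end{document}
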